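# A Short Proof of the Convergence Rate of the Graphical Rank Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran & Yu (2022) state that their tuning-free estimator gRankLasso recovers a sparse Gaussian precision matrix at the rate $sM_d\sqrt{(\log d)/n}$ in the matrix $\ell_1$ and spectral norms. Their proof rests on the error theory of the Rank Lasso and on a restricted eigenvalue theorem. We give a short proof that needs neither, and whose only cited tool is Gaussian concentration. The main step minimizes the objective over all directions but one and bounds a single derivative of the resulting convex function. The proof covers the penalty level as it is actually simulated, including the recommended inputs, and it allows $d$ to be much larger than $n$. It also gives an elementwise bound and removes a factor $\sqrt s$ from the known Frobenius rate.

## 1. Introduction

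The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix $\Omega$. When the graph is sparse, each column of $\Omega$ can be estimated by a penalized regression of one variable on the others. This has been done with the Lasso (Meinshausen & Bühlmann, 2006), the Dantzig selector (Yuan, 2010), and the scaled or square-root Lasso (Sun & Zhang, 2013; Liu & Wang, 2017).

Tran & Yu (2022) use the Rank Lasso of Wang et al. (2020), whose penalty level can be simulated from the data. Two features complicate the analysis. First, the loss is a piecewise linear U-statistic, so the usual route must establish its curvature uniformly over a high-dimensional set. Second, the simulated penalty is only guaranteed to dominate the noise with a fixed probability, such as $0.9$, whereas all $d$ regressions must succeed together.

**Contributions:** We reprove the main theorem of Tran & Yu (2022, Theorem 3.1), using one observation for each difficulty.

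1. After minimization over a hyperplane, the objective is a convex Lipschitz function of the response, and this function is independent of the remaining Gaussian direction of the design. One derivative then bounds one coordinate of $\Gamma\delta$, where $\delta$ is the regression error and $\Gamma$ is the *population* covariance. No uniform deviation bound for the loss and no restricted eigenvalue is needed.
2. All vectors of Wilcoxon scores have the same length. Hence the true score and every simulated score have exactly the same Gaussian law, and Markov's inequality locates the penalty.

**Notation:** For a vector, $\|\cdot\|_p$ is the $\ell_p$ norm. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_2$ the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\max}$ the largest absolute entry. A subscript $*$ keeps all indices and a subscript $-j$ omits index $j$. The coordinate vectors are $e_k$.

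## 2. Method

### 2.1. Column-by-column estimation

Let $X\in\mathbb R^{n\times d}$ have independent $N(0,\Sigma)$ rows, and let $\Omega=\Sigma^{-1}$. Put $\sigma_j^2=1/\Omega_{jj}$ and $\beta^{(j)}=-\sigma_j^2\Omega_{-j,j}$. Then

$$X_{*,j}=X_{*,-j}\beta^{(j)}+\epsilon^{(j)},$$

where $\epsilon^{(j)}\sim N(0,\sigma_j^2I_n)$ is independent of $X_{*,-j}$.

### 2.2. The gRankLasso estimator

Let $W\subset\mathbb R^n$ consist of all permutations of the vector with entries $2(2k-n-1)/(n(n-1))$, $k=1,\dots,n$. Sorting the entries of $z$ gives the classical identity for the rank loss (Jaeckel, 1972):

$$D(z):=\frac1{n(n-1)}\sum_{k\ne l}|z_k-z_l|=\max_{w\in W}w^Tz.\tag{1}$$

Algorithm 1 of Tran & Yu (2022) has inputs $\alpha\in[0,1]$, $c>1$ and $B\in\mathbb N$. For each $j$ it draws $w_1,\dots,w_B$ uniformly from $W$, independently of $X$. It returns the $(1-\alpha)$-quantile $\lambda_j$ of the $B$ values $c\|X_{*,-j}^Tw_b\|_\infty$. The estimator is

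$$
\begin{aligned}
&\hat\beta^{(j)}\in\operatorname*{argmin}_{\beta}\ \{D(X_{*,j}-X_{*,-j}\beta)+\lambda_j\|\beta\|_1\},\\
&\hat\sigma_j^2=n^{-1}\|X_{*,j}-X_{*,-j}\hat\beta^{(j)}\|_2^2,\qquad
\hat\Omega_{jj}=\hat\sigma_j^{-2},\qquad
\hat\Omega_{-j,j}=-\hat\sigma_j^{-2}\hat\beta^{(j)}.
\end{aligned}
$$

Any minimizer may be used. For the final symmetrization, Tran & Yu refer to Cai et al. (2011), whose rule we follow: both $\hat\Omega^{\rm sym}_{ij}$ and $\hat\Omega^{\rm sym}_{ji}$ equal whichever of $\hat\Omega_{ij},\hat\Omega_{ji}$ is smaller in absolute value.

## 3. Theoretical analysis

The conditions are those of Tran & Yu (2022), with a constant $\xi\ge1$ and a sparsity level $s\ge1$.

**(C1)** The eigenvalues of $\Omega$ lie in $[\xi^{-1},\xi]$, each column has at most $s$ nonzero off-diagonal entries, and $\|\Omega\|_1\le M_d$.

**(C2)** $s^2\log d=o(n)$.

The inputs $\alpha$, $c$ and $B$ may take any fixed values. We also allow $\alpha$ and $B$ to vary with $n$ and $d$, provided that for some constant $\kappa\ge1$,

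$$B\le d^\kappa\qquad\text{or}\qquad d^{-\kappa}\le\alpha\le1-d^{-\kappa}.\tag{2}$$

For large $d$, this holds with $\kappa=1$ whenever $B$ is fixed or $\alpha\in(0,1)$ is fixed. In particular, the recommended inputs $\alpha=0.1$ and $c=1.01$ are covered for every $B$.

### 3.1. Main theorems

**Theorem 3.1.** *(Matrix $\ell_1$ and spectral norm rates) Let the $\lambda_j$ be simulated as above, and assume (C1) and (C2). For all large $n$, with probability at least $1-O(1/d)$,*

$$\|\hat\Omega-\Omega\|_1\le CsM_d\sqrt{\frac{\log d}n}$$

*and*

$$\|\hat\Omega^{\rm sym}-\Omega\|_2\le\|\hat\Omega^{\rm sym}-\Omega\|_1\le CsM_d\sqrt{\frac{\log d}n}.$$

*Here $C$ depends only on the constants $\xi$, $c$ and $\kappa$.*

The constant in the original proof also depends on $\xi$ and $c$. The original statement does not distinguish $\hat\Omega$ from $\hat\Omega^{\rm sym}$. We prove the $\ell_1$ bound for both. The inequality $\|\cdot\|_2\le\|\cdot\|_1$ relies on symmetry, so we assert it for $\hat\Omega^{\rm sym}$ only.

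**Corollary 3.2.** *(Frobenius and elementwise rates) On the same event, both $A=\hat\Omega$ and $A=\hat\Omega^{\rm sym}$ satisfy*

$$\|A-\Omega\|_F\le C\sqrt{\frac{sd\log d}n},\qquad\|A-\Omega\|_{\max}\le CM_d\sqrt{\frac{\log d}n}.$$

Tran & Yu (2022, Corollary 3.2) give the Frobenius bound $CsM_d\sqrt{d(\log d)/n}$. They leave both the removal of a factor $\sqrt s$ and the elementwise rate as open questions.

### 3.2. Comparison to existing proofs

Table 1 lists the ingredients of the two proofs.

*Table 1. What each proof uses.*

| Step | Tran & Yu (2022) | This paper |
|---|---|---|
| Regression error | Theorem 1 of Wang et al. (2020) | One derivative of a convex function |
| Restricted eigenvalue | Raskutti et al. (2010) | Not needed |
| Penalty level | Lemma 2 of Wang et al. (2020), with $\alpha=0$ | Exact Gaussian law of the scores |
| Residual variance | Operator norm of $X^TX/n$ | Entries of a sample covariance |

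Two steps of the original argument need repair, and our proof avoids both. Their Lemma A.4 bounds $\|X^TX/n\|_2$ by a constant, which requires $d=O(n)$. The same lemma removes the failure probability $\alpha$ by setting $\alpha=0$. For the exact permutation quantile, this gives $\lambda_j=c\max_{k\ne j}D(X_{*,k})$, and the triangle inequality for $D$ then forces $\hat\beta^{(j)}=0$. This also shows why $\alpha=0$ with unrestricted $B$ must be excluded, as it is in (2).

The later analysis of Lin et al. (2025) follows the strategy of Wang et al. (2020). It assumes bounded covariates and a restricted eigenvalue condition, and its failure probability includes $\alpha$. For the square-root Lasso with an isotropic Gaussian design and a fixed penalty, Thrampoulidis et al. (2014) avoid restricted eigenvalues through Gordon's comparison inequality. We do not need that inequality either.

Several of our ideas have precedents.

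- Splitting one independent direction off a Gaussian design is a device from the debiasing literature (Javanmard & Montanari, 2018; Bellec & Zhang, 2023). Those works track how the minimizer changes. We use only the convexity and Lipschitz continuity of the minimum value.
- Sun & Zhang (2013, Section 4) control the excess of the noise over a small threshold in order to treat all columns together. Bellec & Tsybakov (2017) and Bellec et al. (2018) use concentration to separate the tuning parameter from the confidence level. Lemma A.2 adapts these ideas to a simulated quantile.
- The cone argument is standard (Bickel et al., 2009), as is the passage from columns to matrices (Yuan, 2010; Cai et al., 2011; Liu & Wang, 2017).

## 4. Discussion

The rate of gRankLasso follows from convexity and Gaussian concentration. Apart from its mean on Gaussian noise, the proof uses only one property of the rank loss: it is a nonnegative maximum of linear forms of equal length. Gaussianity, which the original theorem also assumes, is essential to our independence arguments, so we make no claim for heavy-tailed data. We also do not treat the separate, tuned second-stage estimator of Tran & Yu (2022, Theorem 3.3).

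## References

Bellec, P. C., Lecué, G., and Tsybakov, A. B. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 46, 2018.

Bellec, P. C. and Tsybakov, A. B. Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics*. Springer, 2017. arXiv:1609.06675.

Bellec, P. C. and Zhang, C.-H. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 51, 2023.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 2009.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Cai, T., Liu, W., and Luo, X. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106, 2011.

Jaeckel, L. A. Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.*, 43, 1972.

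Javanmard, A. and Montanari, A. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 46, 2018.

Lin, M., Shi, M., Xiao, Y., and Zhang, Q. Efficient group Lasso regularized rank regression with simulation-based tuning. arXiv:2510.11546, 2025.

Liu, H. and Wang, L. TIGER: a tuning-insensitive approach for optimally estimating Gaussian graphical models. *Electron. J. Statist.*, 11, 2017.

Meinshausen, N. and Bühlmann, P. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 34, 2006.

Raskutti, G., Wainwright, M. J., and Yu, B. Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.*, 11, 2010.

Sun, T. and Zhang, C.-H. Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.*, 14, 2013. Section numbers refer to arXiv:1202.2723.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578, 2014.

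Tran, C. and Yu, G. A completely tuning-free and robust approach to sparse precision matrix estimation. In *Proc. 39th ICML*, PMLR 162, 2022.

Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. A tuning-free robust and efficient approach to high-dimensional regression. *J. Amer. Statist. Assoc.*, 115, 2020.

Yuan, M. High dimensional inverse covariance matrix estimation via linear programming. *J. Mach. Learn. Res.*, 11, 2010.

## A. Proofs

### A.1. Preliminaries

Constants $C$ depend only on $(\xi,c,\kappa)$ and may change between occurrences. We may take $d$ large, since the probability statement is void for bounded $d$. By (C2), we may take $s\sqrt{(\log d)/n}$ smaller than any prescribed constant.

Fix a column $j$, and drop the index from $\beta,\hat\beta,\epsilon,\sigma,\hat\sigma$ and $\lambda$. Write $Z=X_{*,-j}$ and $\Gamma=\Sigma_{-j,-j}$. By (C1), both $\sigma^2$ and the eigenvalues of $\Gamma$ lie in $[\xi^{-1},\xi]$, and $\|\beta\|_1\le\xi^2\sqrt s$. The error $\delta=\hat\beta-\beta$ minimizes $F_\lambda$, where

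$$F_\mu(u)=D(\epsilon-Zu)+\mu\|\beta+u\|_1.$$

Every $w\in W$ has the same Euclidean length $\omega$, with

$$\omega^2=\frac{4(n+1)}{3n(n-1)}\in\Big[\frac1n,\frac4n\Big].$$

By (1), $D$ is therefore convex and $\omega$-Lipschitz. Let $w(\epsilon)$ attain the maximum in (1) at $z=\epsilon$, and define the score $L=Z^Tw(\epsilon)$. Then

$$D(\epsilon-Zu)\ge D(\epsilon)-L^Tu\qquad\text{for all }u.\tag{3}$$

We use the Gaussian concentration inequality (Boucheron et al., 2013, Theorem 5.6): if $h$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz, then $\mathbb P(|f(h)-\mathbb Ef(h)|>x)\le2e^{-x^2/(2\ell^2)}$ for all $x>0$. Set

$$\rho=\omega\sqrt{2\xi(\kappa+4)\log d},\qquad q=d^{-\kappa-4},\qquad K=\xi\sqrt{2(\kappa+4)}.$$

Then $\rho\le C\sqrt{(\log d)/n}$, so $s\rho$ is as small as we wish, and

$$\mathbb P(|f(h)-\mathbb Ef(h)|>\rho)\le2q\qquad\text{whenever $f$ is $\omega\sqrt\xi$-Lipschitz}.\tag{4}$$

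Below, *with high probability* means with probability at least $1-Cd^{-2}$.

### A.2. Technical lemmas

**Lemma A.1. Sample covariances:** *Let $U=[\epsilon,Z]$. With high probability,*

$$\|U^TU/n-\operatorname{diag}(\sigma^2,\Gamma)\|_{\max}\le C\rho.$$

*Proof.* Let $z=\tau h$ with $h\sim N(0,I_n)$ and $0\le\tau\le\sqrt\xi$. The mean of $\|z\|_2/\sqrt n$ differs from $\tau$ by at most

$$\tau\,\mathbb E\big|\|h\|_2^2/n-1\big|\le\tau\sqrt{2/n}\le\rho.$$

By (4), $|\|z\|_2^2/n-\tau^2|\le C\rho$ except with probability $2q$. Apply this to the at most $2d^2$ vectors $z_\pm=(U_{*,k}\pm U_{*,l})/2$, and use $U_{*,k}^TU_{*,l}=\|z_+\|_2^2-\|z_-\|_2^2$. □

**Lemma A.2. The score and the simulated penalty:** *There is a deterministic $t\ge\rho/K$ such that, with high probability,*

$$ct\le\lambda\le c\rho,\qquad\|L\|_\infty\le\rho,\qquad L^Tu\le t\|u\|_1+2\rho\|u\|_2\quad\text{for all }u.$$

*Proof.* If $w\in W$ is independent of $Z$, then $Z^Tw\sim N(0,\omega^2\Gamma)$. This is therefore the law of $L$ and of every simulated score $Z^Tw_b$. Applying (4) to each coordinate gives $\mathbb P(\|L\|_\infty>\rho)\le2dq\le d^2q$. Define $t$ by

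$$\mathbb P(\|L\|_\infty\le t)=d^2q.$$

A sample $(1-\alpha)$-quantile, whether an order statistic or the usual linear interpolation, has at least $\max\{1,(1-\alpha)B/2\}$ values at or below it and at least $\max\{1,\alpha B/2\}$ at or above it. By (2), both counts are at least $B/(2d^\kappa)$. The expected number of simulated values below $ct$ is at most $Bd^2q$, and so is the expected number above $c\rho$. Markov's inequality gives

$$\mathbb P(\lambda<ct)+\mathbb P(\lambda>c\rho)\le4d^{\kappa+2}q=4d^{-2}.$$

Next, let $f$ be the Euclidean distance from $L$ to the cube $[-t,t]^{d-1}$. Since $L=\omega\Gamma^{1/2}h$ for a standard Gaussian $h$, (4) applies to $f$. As $\mathbb P(f=0)=d^2q>2q$, we must have $\mathbb Ef\le\rho$. Hence $f\le2\rho$ except with probability $2q$, which gives the bound on $L^Tu$.

Finally, $\Gamma\succeq\xi^{-1}I$, so $L$ has the law of $\omega\xi^{-1/2}h+L'$ with $L'$ independent of $h$. Given $L'$, the coordinates are independent. Each exceeds $\rho/K=\omega\sqrt{(\log d)/\xi}$ in absolute value with probability at least $\mathbb P(h_1>\sqrt{\log d})=d^{-1/2+o(1)}$. For large $d$, therefore,

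$$\mathbb P(\|L\|_\infty\le\rho/K)\le\exp(-d^{1/3})<d^2q,$$

so $t\ge\rho/K$. □

**Lemma A.3. A lower bound on the objective:** *Let $m=1/(2K\sqrt\xi)$. With high probability,*

$$\min F_\mu\ge m+c\rho(\|\beta\|_1+\xi)\qquad\text{for all }\mu\ge\rho/K.$$

*Proof.* We have $\mathbb ED(\epsilon)=2\sigma/\sqrt\pi>1.1\sigma$, so (4) gives $D(\epsilon)\ge\sigma$ with high probability. If also $\|L\|_\infty\le\rho$, then (3) gives

$$KF_\mu(u)\ge D(\epsilon-Zu)+\rho\|\beta+u\|_1\ge\sigma-\rho\|u\|_1+\rho\|\beta+u\|_1\ge\sigma-\rho\|\beta\|_1.$$

The claim follows because $\sigma/K\ge2m$ and $\rho(\|\beta\|_1+\xi)\le C\sqrt s\,\rho$ is small. □

### A.3. Main lemmas

**Lemma A.4. One direction at a time:** *With high probability, $\|\Gamma\delta\|_\infty\le C\rho$.*

*Proof.* Put $r=2\xi^2(c\xi+2)\rho/m$, which we may assume is at most $1$. Fix a deterministic $\mu\in[\rho/K,c\rho]$, an index $k$ and a sign. Let

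$$\theta=\pm e_k/\Gamma_{kk},\qquad V=\{v:(\Gamma v)_k=0\},\qquad g=-Z\theta,\qquad y=\epsilon+rg.$$

Every $u$ can be written as $x\theta+v$ with $x=\pm(\Gamma u)_k$ and $v\in V$. Also, $\|\theta\|_1\le\xi$. Define

$$H(z)=\min_{v\in V}\{D(z-Zv)+\mu\|\beta+r\theta+v\|_1\},\qquad z\in\mathbb R^n.$$

As a partial minimum of a jointly convex function, $H$ is convex. Like $D$, it is $\omega$-Lipschitz. It depends on the data only through $(Zv)_{v\in V}$. Since $\theta^T\Gamma v=0$ for $v\in V$, it is independent of $(\epsilon,g)$. A convex function is differentiable almost everywhere and $y$ has a density, so $\nabla H(y)$ exists almost surely.

*The derivative along $g$.* We have $g\sim N(0,\Gamma_{kk}^{-1}I_n)$. Regressing $g$ on $y$ gives

$$g=ay+g',\qquad a=\frac r{\sigma^2\Gamma_{kk}+r^2}\ge\frac r{2\xi^2},$$

where $g'$ is independent of $(y,H)$ and has independent centered Gaussian entries of variance at most $\xi$. Given $(y,H)$, the variable $\nabla H(y)^Tg'$ is centered Gaussian with variance at most $\xi\omega^2$. So, except with probability $2q$,

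$$\nabla H(y)^Tg'\ge-\rho.\tag{5}$$

Now $H(y)=\min_{v\in V}F_\mu(r\theta+v)\ge\min F_\mu$, while the choice $v=0$ gives $H(0)\le c\rho(\|\beta\|_1+\xi)$. On the event of Lemma A.3, convexity yields

$$\nabla H(y)^Ty\ge H(y)-H(0)\ge m.$$

Together with (5), this gives $\nabla H(y)^Tg\ge am-\rho\ge(c\xi+1)\rho$. Therefore every $u=x\theta+v$ with $x\ge r$ satisfies

$$
\begin{aligned}
F_\mu(u)&\ge H\big(y+(x-r)g\big)-\mu\xi(x-r)\\
&\ge H(y)+(x-r)\big(\nabla H(y)^Tg-c\xi\rho\big)\\
&\ge\min F_\mu+\rho(x-r).
\end{aligned}
$$

The final bound is trivial for $x<r$. If (5) holds for all $k$ and both signs, we conclude that

$$F_\mu(u)-\min F_\mu\ge\rho(\|\Gamma u\|_\infty-r)\qquad\text{for all }u.\tag{6}$$

*The random penalty.* Take a deterministic grid of at most $Cd$ points in $[\rho/K,c\rho]$ that comes within $\rho/(2\xi d)$ of every point of this interval. Lemma A.3 and a union bound over $Cd^2$ instances of (5) show that, with high probability, (6) holds at every grid point.

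On the event of Lemma A.2, $\lambda$ lies in the interval. Let $\mu$ be the grid point nearest to $\lambda$, and let $u_\mu$ minimize $F_\mu$. By (6), $\|\Gamma u_\mu\|_\infty\le r$. Using (6) again, then $F_\lambda(\delta)\le F_\lambda(u_\mu)$, and then the general bound $\|u\|_1\le\xi d\|\Gamma u\|_\infty$, we obtain

$$\rho(\|\Gamma\delta\|_\infty-r)\le F_\mu(\delta)-F_\mu(u_\mu)\le|\mu-\lambda|\,\|\delta-u_\mu\|_1\le\frac\rho2(\|\Gamma\delta\|_\infty+r).$$

Hence $\|\Gamma\delta\|_\infty\le3r\le C\rho$. □

**Lemma A.5. Errors in one column:** *With high probability,*

$$\|\delta\|_2\le C\sqrt s\,\rho,\qquad\|\delta\|_1\le Cs\rho,\qquad\|\delta\|_\infty\le CM_d\rho,\qquad|\hat\sigma^2-\sigma^2|\le C\rho.$$

*Proof.* Work on the events of Lemmas A.1, A.2 and A.4. The sparsity of $\beta$, the inequality $F_\lambda(\delta)\le F_\lambda(0)$ and (3) give

$$\lambda(\|\delta\|_1-2\sqrt s\|\delta\|_2)\le\lambda(\|\beta+\delta\|_1-\|\beta\|_1)\le L^T\delta\le t\|\delta\|_1+2\rho\|\delta\|_2.$$

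Dividing by $\lambda\ge ct\ge\rho/K$ yields $(1-1/c)\|\delta\|_1\le2(\sqrt s+K)\|\delta\|_2$. Thus $\|\delta\|_1\le C\sqrt s\|\delta\|_2$, and

$$\xi^{-1}\|\delta\|_2^2\le\delta^T\Gamma\delta\le\|\delta\|_1\|\Gamma\delta\|_\infty\le C\sqrt s\,\rho\|\delta\|_2.$$

This proves the first two bounds.

The symmetric matrix $\Gamma^{-1}=\Omega_{-j,-j}-\sigma^2\Omega_{-j,j}\Omega_{j,-j}$ has absolute row sums at most $(1+\xi^2)M_d$. Writing $\delta=\Gamma^{-1}(\Gamma\delta)$ gives the third bound.

Finally, $\hat\sigma^2=\|\epsilon-Z\delta\|_2^2/n$ and $\|\delta\|_1\le Cs\rho\le1$. Lemma A.1 gives

$$|\hat\sigma^2-\sigma^2|\le\delta^T\Gamma\delta+C\rho(1+\|\delta\|_1)^2\le C\rho.\qquad\square$$

### A.4. Main theorems

**Theorem 3.1 and Corollary 3.2**

*Proof.* With probability at least $1-C/d$, Lemma A.5 holds for all $d$ columns. Let $E=\hat\Omega-\Omega$. After inserting a zero into $\delta$ at position $j$, we have

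$$E_{*,j}=(\sigma^2/\hat\sigma^2-1)\,\Omega_{*,j}-\hat\sigma^{-2}\delta.$$

Since $\hat\sigma^2\ge1/(2\xi)$, it follows that $\|E_{*,j}\|_p\le C(\rho\|\Omega_{*,j}\|_p+\|\delta\|_p)$ for $p=1,2,\infty$. Now $\|\Omega_{*,j}\|_2\le\xi$, $\|\Omega_{*,j}\|_1\le\xi\sqrt{s+1}$ and $M_d\ge1/\xi$. Hence

$$\|E\|_1\le Cs\rho\le CsM_d\rho,\qquad\|E\|_F\le C\sqrt{sd}\,\rho,\qquad\|E\|_{\max}\le CM_d\rho.$$

Let $E^{\rm sym}=\hat\Omega^{\rm sym}-\Omega$. Each entry $E^{\rm sym}_{ij}$ equals $E_{ij}$ or $E_{ji}$. Thus $\|E^{\rm sym}\|_{\max}\le\|E\|_{\max}$ and $\|E^{\rm sym}\|_F\le\sqrt2\|E\|_F$. Wherever $\Omega_{ij}=0$, the symmetrization rule gives $|E^{\rm sym}_{ij}|\le|E_{ij}|$. Each column has at most $s+1$ other entries. Since $E^{\rm sym}$ is symmetric,

$$\|E^{\rm sym}\|_2\le\|E^{\rm sym}\|_1\le\|E\|_1+(s+1)\|E\|_{\max}\le CsM_d\rho.$$

Substituting $\rho\le C\sqrt{(\log d)/n}$ proves both statements. □
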